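\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[colorlinks]{hyperref}

\newcommand{\K}{\mathbb{K}}
\newcommand{\mat}[1]{\mathsf{#1}}
\newcommand{\FMM}{\ensuremath{\langle4{\times}4{\times}4{:}48\rangle}}
\newcommand{\V}[1]{\mathbf{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\alt}{\mathrm{alt}}
\newcommand{\cob}{\mathrm{cob}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A \FMM{} algorithm with 204 linear operations, proved by hand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dumas, Pernet, Sedoglavic, Stapleton and Tichavsk\'y showed that, when
$2$ is invertible in the ring of entries, a $4\times4$ matrix product
takes $48$ multiplications and $204$ linear operations. Their programs
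were found and verified by computer. We give a proof that can be
checked by hand. The $48$ products come from one aggregation identity,
and the operation counts follow from its shape and from a few short
relations among eight vectors. For $n$ a power of $4$, recursion gives
the leading term $(7+\frac38)n^{\log_448}$. It drops to
$(6+\frac38)n^{\log_448}$ with square changes of basis, slightly below
the $(6+\frac{13}{32})n^{\log_448}$ of these authors, and to their
$(5+\frac23)n^{\log_448}$ with rectangular encodings of inner
dimensions $24$ and $32$.
\end{abstract}

\tableofcontents

\section{Introduction}
This note is about why the constants now known for recursive
$4\times4$ matrix multiplication can be attained.

Two levels of Strassen's algorithm~\cite{Strassen} use $49$ products.
The count $48$ was reached over the complex numbers
in~\cite{AlphaEvolve}, and over all rings containing $\frac12$
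in~\cite{DPS}, with $315$ linear operations. Dumas, Pernet, Sedoglavic,
Stapleton and Tichavsk\'y~\cite{DPSST} lowered this to $204$. Using the
alternative bases of~\cite{KS,BS}, they also obtained the leading
constants $6+\frac{13}{32}$ and $5+\frac23$. Sidebottom has since
reported a program with $201$ operations~\cite{Sidebottom}.

The proof in~\cite{DPSST} consists of straight-line programs produced
by heuristic search, with new programs for each variant. Checking it
means expanding these programs into coefficient matrices and testing
the $4096$ Brent equations. Here correctness is a short algebraic
identity, and all three variants are derived from it.

\subsection{Context: \FMM{} algorithms and their cost}
Throughout, $\K$ is a ring containing $\frac12$, not necessarily
commutative. We regard $4\times4$ matrices also as vectors of length
$16$. A \FMM{} algorithm is an identity
\begin{equation}\label{eq:lrp}
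 AB=\mat P\bigl((\mat LA)\odot(\mat RB)\bigr),
\end{equation}
where $\odot$ is the entrywise product and
$\mat L,\mat R,\mat P^\intercal$ are $48\times16$ matrices over
$\mathbb Z[\frac12]$. A \emph{linear operation} is an addition, a
subtraction, a negation or a multiplication by a constant. Copies are
free. This is the cost model of~\cite{DPSST}.

An \emph{alternative basis} version factors each
$\mat X\in\{\mat L,\mat R,\mat P^\intercal\}$ as
$\mat X_\alt\mat X_\cob$, where the change of basis $\mat X_\cob$ has
size $m\times16$. We call $m$ the \emph{inner dimension} and
$\mat X_\alt$ the \emph{residuum}.

\subsection{Contributions: one identity for the three constants}
\begin{theorem}\label{thm:main}
Let $\K$ be a ring containing $\frac12$ and let $n$ be a power of $4$.
\begin{enumerate}
\item Two $4\times4$ matrices over $\K$ can be multiplied with $48$
 bilinear products, $200$ additions or subtractions and $4$ halvings.
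 Recursively, two $n\times n$ matrices can be multiplied with
 $\frac{59}8n^{\log_448}-\frac{51}8n^2$ operations.
\item With invertible $16\times16$ changes of basis, the cost is
 $\frac{51}8n^{\log_448}+O(n^2\log n)$.
\item With inner dimensions $24,24,32$, the cost is
 $\frac{17}3n^{\log_448}+O(n^{5/2})$.
\end{enumerate}
The last two bounds include the conversions.
\end{theorem}

This contains the results stated in the abstract of~\cite{DPSST}; see
Table~\ref{tab:counts}. We do not optimize the lower-order terms in
parts 2 and 3, and we do not reach the count $201$.

\begin{table}[ht]\centering
\begin{tabular}{lcccccc}
\toprule
Variant & Inner dimensions & $\mat L$ & $\mat R$ & $\mat P$
 & Constant & Constant in~\cite{DPSST}\\
\midrule
Ordinary basis & $16,16,16$ & 56 & 58 & 90 & $7+3/8$ & $7+3/8$\\
Square & $16,16,16$ & 44 & 44 & 84 & $6+3/8$ & $6+13/32$\\
Rectangular & $24,24,32$ & 32 & 32 & 32 & $5+2/3$ & $5+2/3$\\
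\bottomrule
\end{tabular}
\caption{Linear operations of the programs constructed below,
conversions excluded.}\label{tab:counts}
\end{table}

The idea is to write $AB$ as a combination of $32$ expressions
\[
 \lambda\beta+\alpha\rho+\alpha\beta
 =(\lambda+\alpha)(\rho+\beta)-\lambda\rho .
\]
The terms $\lambda\beta$ account for two of the four outer products in
$AB$, and the terms $\alpha\rho$ for the other two. The terms
$\alpha\beta$ are absorbed by a linear change of the inputs. The
corrections $\lambda\rho$ coincide in pairs, so $32+16$ products
suffice.

Trading several products for one product and a shared correction goes
back to Winograd's inner product algorithm~\cite{Winograd} and Pan's
trilinear aggregation~\cite{Pan}. We recall that A.~Rosowski has related
the $48$-product algorithm to Winograd's scheme, but we have not been
able to consult that work. We claim no new tensor decomposition: the
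vectors and the pairing used below were read off the ``canonical''
matrices of~\cite{DPSST}. The first step of our output program and
several of its relations are also implicit in their listing. Agarwal
\cite[Theorems 4.3 and 4.6]{Agarwal} observed by exact computation that
the $48$ known terms split into $16$ dependent triples, and that $16$ of
the terms have factors spanning only eight dimensions. Both features are
visible in our identity. No result of these papers is used in the proof.

\section{A tensor decomposition by aggregation}
\subsection{Eight vectors and eight linear forms}
Let $\V1,\V2,\V3,\V4$ be the canonical basis of $\K^4$, and put
\begin{equation}\label{eq:vectors}
 \V a=\V2+\V3+\V4,\qquad \V b=\V1+\V3-\V4,\qquad
 \V c=\V1-\V2-\V4,\qquad \V d=\V1+\V2+\V3 .
\end{equation}
We drop the bold type in subscripts and brackets. The sets
$S_1=\{\V1,\V2,\V a,\V b\}$ and $S_2=\{\V3,\V4,\V c,\V d\}$ are bases.
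The coordinates of $v=(v_1,v_2,v_3,v_4)$ in them are
\begin{equation}\label{eq:coords}
\begin{aligned}
 S_1:&& \alpha_a&=(v_3+v_4)/2,& \alpha_b&=\alpha_a-v_4,&
        \alpha_1&=v_1-\alpha_b,& \alpha_2&=v_2-\alpha_a,\\
 S_2:&& \alpha_d&=(v_1+v_2)/2,& \alpha_c&=v_1-\alpha_d,&
        \alpha_3&=v_3-\alpha_d,& \alpha_4&=v_4+\alpha_c.
\end{aligned}
\end{equation}
Let $E_1,\dots,E_4$ be the coordinate forms $E_k(v)=v_k$. Four more
forms are obtained with six operations:
\begin{equation}\label{eq:forms}
\begin{aligned}
 E_a&=E_3+(E_4-E_2),&\qquad E_b&=E_4+(E_1-E_3),\\
 E_c&=E_1+(E_4-E_2),& E_d&=E_2+(E_1-E_3).
\end{aligned}
\end{equation}
On $S_1\cup S_2$, let $f_1=h_1$ be the indicator function of
$\{\V1,\V b,\V3,\V d\}$, let $f_2$ be that of $\{\V1,\V2,\V3,\V4\}$, and
let $h_2$ be that of $\{\V1,\V2,\V c,\V d\}$. Define
\begin{equation}\label{eq:eps}
 \eps_{xy}=f_i(x)-h_j(y)\qquad\text{for }x\in S_j,\ y\in S_i .
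\end{equation}
Call $(x,y)$ a \emph{cell} if $\eps_{xy}\neq0$. Table~\ref{tab:cells}
shows the $32$ cells, which form a symmetric set, and assigns a form
$u_{xy}$ to each. Row $x$ contains exactly those of the eight forms that
do not vanish at $x$, signed so that $u_{xy}(x)=1$.

\begin{table}[ht]\centering\small
\setlength{\arraycolsep}{3.5pt}
$\begin{array}{c|cccc|cccc}
\eps&\V1&\V2&\V a&\V b&\V3&\V4&\V c&\V d\\\hline
\V1 & &+&+& & &+&+& \\
\V2 &-& & &-& &+&+& \\
\V a&-& & &-&-& & &-\\
\V b& &+&+& &-& & &-\\\hline
\V3 & & &+&+&+&+& & \\
\V4 &-&-& & &+&+& & \\
\V c&-&-& & & & &-&-\\
\V d& & &+&+& & &-&-
\end{array}
\qquad
\begin{array}{c|rrrr|rrrr}
u&\V1&\V2&\V a&\V b&\V3&\V4&\V c&\V d\\\hline
\V1 &   &E_d &E_c &    &    &E_1&E_b &    \\
\V2 &E_d&    &    &-E_c&    &E_2&-E_a&    \\
\V a&E_3&    &    &E_4 &E_2 &   &    &E_a \\
\V b&   &E_3 &-E_4&    &E_1 &   &    &-E_b\\\hline
\V3 &   &    &E_a &-E_b&-E_d&E_3&    &    \\
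\V4 &E_b&E_a &    &    &E_c &E_4&    &    \\
\V c&E_1&-E_2&    &    &    &   &-E_4&E_c \\
\V d&   &    &E_2 &E_1 &    &   &E_3 &E_d
\end{array}$
\caption{The signs $\eps_{xy}$ and the forms $u_{xy}$, in row $x$ and
column $y$.}\label{tab:cells}
\end{table}

We need two properties of this table.

\paragraph{Duality.}
The form in a cell $(x,y)$ occurs, with either sign, in none of the
three other rows that have a cell in column $y$. So $u_{xy}(x')=0$ for
every other cell $(x',y)$. Each column is therefore a basis together
with its dual basis:
\begin{equation}\label{eq:dual}
 v=\sum_{x:\ (x,y)\text{ a cell}}u_{xy}(v)\,x
 \qquad\text{for all }v\in\K^4\text{ and }y\in S_1\cup S_2 .
\end{equation}

\paragraph{Pairing.}
Give a cell the \emph{label} $(E,E')$, where $E$ and $E'$ are the forms
among the eight with $u_{xy}=\pm E$ and $u_{yx}=\pm E'$. The cells fall
into $16$ \emph{pairs}, the two cells of a pair having the same label
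and lying in the same block $S_j\times S_i$. The pairs are listed in
Table~\ref{tab:pairs}.

\begin{table}[ht]\centering\small
$\begin{array}{cll@{\qquad}cll}
\toprule
E,E'&y\in S_1&y\in S_2&E,E'&y\in S_1&y\in S_2\\
\midrule
E_1,E_b&[db]+[c1]&[b3]+[14]& E_a,E_2&[3a]-[42]&[ad]-[2c]\\
E_2,E_a&[da]-[c2]&[a3]-[24]& E_b,E_1&[3b]+[41]&[bd]+[1c]\\
E_3,E_c&[a1]+[b2]&[dc]-[34]& E_c,E_3&[1a]+[2b]&[cd]-[43]\\
E_4,E_4&[ab]-[ba]&[cc]-[44]& E_d,E_d&[12]-[21]&[dd]-[33]\\
\bottomrule
\end{array}$
\caption{The pair of cells $(x,y),(x',y')$ is written $[xy]\pm[x'y']$.
The sign is $\kappa_{xy}\kappa_{x'y'}$, with $\kappa$ as
in~\eqref{eq:factors}; it is only needed in
Section~\ref{sec:output}.}\label{tab:pairs}
\end{table}

\begin{remark}
The following description explains the pairing, but is not used later.
Identify $\K^4$ with $\K^2\otimes\K^2$ by $\V1=\theta\otimes\eta$,
$\V2=\theta'\otimes\eta$, $\V3=(\theta+\theta')\otimes\zeta$ and
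$\V4=(\theta'-\theta)\otimes\zeta$. Then $S_1$ and $S_2$ are product
bases, and within each of them $f_i$ and $h_i$ record the $i$th factor.
For $(x,y)\in S_j\times S_i$, the form $u_{xy}$ is a product of two
forms on $\K^2$, and their kernels do not depend on the $i$th factor of
$x$. Changing this factor, together with the $j$th factor of $y$, gives
the other cell of the pair.
\end{remark}

\subsection{The 48 products}
Name the columns of $A$ and the corresponding rows of $B$ so that
\[
 AB=A_1\otimes B'_1+A_2\otimes B'_2+A'_1\otimes B_1+A'_2\otimes B_2 ,
\]
where $v\otimes w$ is the matrix $(v_kw_l)$. Expand
$A_j=\sum_{x\in S_j}\alpha_xx$ and $B_i=\sum_{y\in S_i}\beta_yy$. With
sums over all eight vectors, put
\begin{equation}\label{eq:YZ}
 Y_i=A'_i-\sum_xf_i(x)\,\alpha_x\,x,\qquad
 Z_j=B'_j+\sum_yh_j(y)\,\beta_y\,y .
\end{equation}
To a pair in $S_j\times S_i$ with label $(E,E')$ attach
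$\lambda=E(Y_i)$ and $\rho=E'(Z_j)$. To each of its two cells attach
\begin{equation}\label{eq:factors}
 \ell_{xy}=\lambda+\eps_{xy}E(x)\,\alpha_x,\qquad
 r_{xy}=\rho+\eps_{xy}E'(y)\,\beta_y,\qquad
 \kappa_{xy}=\eps_{xy}E(x)E'(y).
\end{equation}
The numbers $\eps_{xy}$, $E(x)$, $E'(y)$ are all $\pm1$.

\begin{proposition}\label{prop:identity}
The $32$ products $\ell_{xy}r_{xy}$ and the $16$ products $\lambda\rho$
compute $AB$:
\begin{equation}\label{eq:main}
 AB=\sum_{\text{cells }(x,y)}
   \kappa_{xy}\,(\ell_{xy}r_{xy}-\lambda\rho)\;x\otimes y .
\end{equation}
\end{proposition}

\begin{proof}
Since $u_{xy}=E(x)E$ and $u_{yx}=E'(y)E'$, we have
\[
 \kappa_{xy}(\ell_{xy}r_{xy}-\lambda\rho)
 =u_{xy}(Y_i)\,\beta_y+\alpha_x\,u_{yx}(Z_j)+\eps_{xy}\,\alpha_x\beta_y .
\]
By~\eqref{eq:dual}, the right side of~\eqref{eq:main} is therefore
\[
 \sum_iY_i\otimes B_i+\sum_jA_j\otimes Z_j
 +\sum_{x,y}\eps_{xy}\,\alpha_x\beta_y\;x\otimes y .
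\]
Substitute~\eqref{eq:YZ}. We obtain $AB$ plus, for each $x\in S_j$ and
$y\in S_i$, the term $\alpha_x\beta_y\,x\otimes y$ with coefficient
$-f_i(x)+h_j(y)+\eps_{xy}=0$. Entries of $A$ stay to the left of entries
of $B$ throughout, so commutativity is not used.
\end{proof}

\section{Straight-line programs in the ordinary basis}
All the leading constants come from the following standard count.

\begin{lemma}\label{lem:recursion}
Suppose that the residua of $\mat L$, $\mat R$ and $\mat P$ have inner
dimensions $m_1,m_2,m_3$ between $16$ and $47$, and can be applied with
$t_1,t_2,t_3$ operations. For $n=4^k$, two $n\times n$ matrices can then
be multiplied with
\[
 48^k+\sum_{s=1}^3t_s\,\frac{48^k-m_s^k}{48-m_s}
\]
operations, apart from the three conversions. A conversion costs
$O(k16^k)$ if $m_s=16$ and $O(m_s^k)$ otherwise. It costs nothing if
the change of basis is the identity.
\end{lemma}

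\begin{proof}
Identity~\eqref{eq:lrp} holds for block matrices. By induction it holds
for $n\times n$ matrices, with suitably ordered entries, when
$\mat L,\mat R,\mat P$ are replaced by their $k$th Kronecker powers.
Moreover
$\mat X^{\otimes k}=\mat X_\alt^{\otimes k}\mat X_\cob^{\otimes k}$. If a
$q\times p$ matrix can be applied with $t$ operations, then applying its
$k$th power one factor at a time takes $t\sum_{e=0}^{k-1}p^eq^{k-1-e}$
operations. Use this for the six matrices and add the $48^k$ products.
\end{proof}

\subsection{Programs for the input forms}\label{sec:input}
By~\eqref{eq:eps} and~\eqref{eq:YZ}, for $y\in S_i$ we have
\[
 A'_i-h_1(y)A_1-h_2(y)A_2=Y_i+\sum_{x'}\eps_{x'y}\,\alpha_{x'}\,x' .
\]
Apply the form $E$ of a cell $(x,y)$. By duality only $x'=x$ survives in
the sum. This gives the first of the following formulas, and the second
is proved in the same way:
\begin{equation}\label{eq:closed}
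 \ell_{xy}=E\bigl(A'_i-h_1(y)A_1-h_2(y)A_2\bigr),\qquad
 r_{xy}=E'\bigl(B'_j+f_1(x)B_1+f_2(x)B_2\bigr).
\end{equation}
The left factors are computed as follows.
\begin{enumerate}
\item Compute the eight $\alpha_x$ by~\eqref{eq:coords}: $10$
 operations, two of them halvings.
\item Obtain one $\ell_{xy}$ in each of the eight pairs with
 $E\in\{E_1,\dots,E_4\}$. By~\eqref{eq:closed},
 $\ell_{14},\ell_{24},\ell_{34},\ell_{44},\ell_{da},\ell_{ba}$ are
 entries of $A$, and $\ell_{db},\ell_{b2}$ are differences of two
 entries: $2$ operations.
\item Deduce the $\lambda$ of these pairs from~\eqref{eq:factors}: $8$
 operations. These are the entries of $Y_1$ and $Y_2$.
\item Compute the other eight $\lambda$ by~\eqref{eq:forms}: $12$
 operations.
\item Compute the other $\ell_{xy}$ by~\eqref{eq:factors}: $24$
 operations.
\end{enumerate}
The total is $56$. For the right factors only step 2 differs:
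$r_{ad},r_{ab},r_{cd},r_{cc}$ are entries of $B$, and
$r_{bd},r_{2b},r_{41},r_{42}$ are sums of two entries. The total is $58$.
Every factor is obtained with its correct sign and without negation.

\subsection{A program for the output forms}\label{sec:output}
We construct a program for $\mat P^\intercal$ and then transpose it. Its
input is a $4\times4$ matrix $W$. Write $[xy]=x^\intercal Wy$, and let
$\delta_{xy}$ be the expression in Table~\ref{tab:pairs} that starts with
$[xy]$. By~\eqref{eq:main}, the entries of $\mat P^\intercal W$ are, up
to sign, the $32$ values $[xy]$ of the cells and the $16$ values
$\delta_{xy}$. We compute all values up to sign, and settle the signs
after transposing.

\begin{lemma}\label{lem:grid}
Suppose that $x_1+\dots+x_4=0=y_1+\dots+y_4$, and put
$N_{kl}=[x_ky_l]-[x_ly_k]$. Then
\[
 N_{12}+N_{13}+N_{14}=0,\qquad N_{12}=N_{23}+N_{24},\qquad
 N_{34}=N_{13}+N_{23}.
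\]
\end{lemma}

\begin{proof}
The rows and columns of the matrix $([x_ky_l])$ sum to zero. Hence so do
the rows of the skew-symmetric matrix $N$.
\end{proof}

Table~\ref{tab:grids} lists the four instances that we use, which we
call \emph{grids}. Grids III and IV are only needed in
Section~\ref{sec:square}.

\begin{table}[ht]\centering\small
$\begin{array}{ccccc}
\toprule
&\text{I}&\text{II}&\text{III}&\text{IV}\\
\midrule
x_1,\dots,x_4&\V a,-\V b,\V c,-\V4&-\V1,-\V b,\V c,\V d
 &-\V1,\V2,\V4,\V c&-\V d,\V c,\V a,\V2\\
y_1,\dots,y_4&\V2,\V1,\V3,-\V d&\V d,-\V c,-\V a,-\V2
 &\V1,-\V2,-\V c,-\V4&-\V1,-\V b,\V c,\V d\\
\midrule
N_{12}&\delta_{a1}&\delta_{bd}&\delta_{12}&\delta_{db}\\
N_{13}&[a3]-[c2]&[1a]-[cd]&[1c]-[41]&[a1]-[dc]\\
N_{14}&[42]-[ad]&[12]-[dd]&[14]-[c1]&[21]-[dd]\\
N_{23}&-[b3]-[c1]&[ba]+[cc]&[42]-[2c]&[ab]+[cc]\\
N_{24}&[bd]+[41]&[b2]+[dc]&[c2]-[24]&[2b]+[cd]\\
N_{34}&-\delta_{cd}&\delta_{da}&\delta_{cc}&\delta_{ad}\\
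\bottomrule
\end{array}$
\caption{Four instances of Lemma~\ref{lem:grid}.}\label{tab:grids}
\end{table}

\begin{lemma}\label{lem:cycles}
The following relations hold:
\begin{align}
 \delta_{b3}+\delta_{ad}&=\delta_{3b}+\delta_{da},\tag{R1}\\
 \delta_{a3}+\delta_{bd}&=\delta_{3a}+\delta_{db},\tag{R2}\\
 \delta_{ab}+\delta_{cd}&=\delta_{12}+\delta_{dc},\tag{R3}\\
 \delta_{dd}-\delta_{cc}&=\delta_{a1}+\delta_{1a}.\tag{R4}
\end{align}
\end{lemma}

\begin{proof}
In (R1)--(R3) the difference of the two sides is $W$ evaluated on an
alternating tensor. Writing $e_{12}=\V1\wedge\V2$ and so on, these
tensors vanish because~\eqref{eq:vectors} gives
\begin{align*}
 \V b\wedge\V3+\V1\wedge\V4&=e_{13}+e_{14}+e_{34}
   =\V2\wedge\V c-\V a\wedge\V d,\\
 \V a\wedge\V3-\V2\wedge\V4&=e_{23}-e_{24}-e_{34}
   =-\V b\wedge\V d-\V1\wedge\V c,\\
 \V a\wedge\V b-\V1\wedge\V2&=-2e_{12}-e_{13}-e_{14}+e_{23}-e_{24}-2e_{34}
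   =\V d\wedge\V c-\V3\wedge\V4 .
\end{align*}
In (R4) the tensors are symmetric, so it suffices to compare the
associated quadratic forms:
\[
 (z_1+z_2+z_3)^2-z_3^2-(z_1-z_2-z_4)^2+z_4^2
 =2z_1(z_2+z_3+z_4)+2z_2(z_1+z_3-z_4).\qedhere
\]
\end{proof}

Each relation is used once, to compute one of its terms from the
others. The costs are as follows.
\begin{itemize}
\item A pair costs $1$. As soon as two of $[xy],[x'y'],\delta_{xy}$ are
 known, we compute the third without further mention.
\item A grid costs $7$: the three relations of Lemma~\ref{lem:grid} and
 the four that define $N_{13},N_{14},N_{23},N_{24}$.
\item Each of (R1)--(R4) costs $2$.
\end{itemize}

\paragraph{The program.}
The ten cell values with $x,y\in\{\V1,\V2,\V3,\V4\}$ are inputs.
\begin{enumerate}
\item With $10$ operations compute $s=[12]+[14]$, $s'=[21]-[24]$ and
\[
\begin{aligned}
 {[1a]}&=[13]+s,&\quad [2b]&=s'+[23],&\quad [3a]&=[32]+[33]+[34],\\
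 {[1c]}&=[11]-s,& [2c]&=s'-[22],& [3b]&=[31]+[33]-[34].
\end{aligned}
\]
 The same formulas with all brackets reversed give
 $[a1],[c1],[b2],[c2],[a3],[b3]$ with $10$ more.
\item In grid I we know $N_{12},N_{13},N_{23}$. We obtain $[ad]$, $[bd]$
 and $\delta_{cd}$.
\item (R1) and (R2) give $\delta_{da}$ and $\delta_{db}$.
\item In grid II we know $N_{12},N_{13},N_{34}$. We obtain $[dd]$,
 $[dc]$ and $N_{23}=[ba]+[cc]$.
\item (R4) gives $\delta_{cc}$, hence $[cc]$, and then $[ba]$ from
 $N_{23}$. Finally (R3) gives $\delta_{ab}$.
\end{enumerate}
All $16$ pairs are now complete, at a cost of
$20+2\cdot7+4\cdot2+16=58$ additions or subtractions.

\paragraph{Transposition.}
We use the classical transposition principle (see~\cite{BLS}), in the
following form. Take a program with $m$ inputs and $t$ additions or
subtractions that computes our $48$ values, and in which every value is
used. The transposed program has one value $\hat v$ for each value $v$,
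computed in reverse order. It is a signed sum of the $\hat g$ for the
operations $g$ that use $v$, plus the corresponding product if $v$ is
one of the $48$ outputs. Its results are the $\hat v$ of the inputs $v$.
There are $t+m$ sums with $2t+48$ summands in all, so it uses
\begin{equation}\label{eq:transpose}
 t+48-m
\end{equation}
additions or subtractions. Here this is $58+48-16=90$.

It remains to see that no negation is needed. A signed sum can be
evaluated without negation, up to an overall sign, by starting from any
one of its summands. So only the signs of the final results are at
issue. The three entries of $\mat P^\intercal W$ belonging to a pair sum
to zero, by~\eqref{eq:main}. The operation of that pair therefore reads
$v=-v'-v''$, and
\[
 \hat v=p+\cdots,\qquad \hat v'=p'-\hat v+\cdots,
\]
where $p$ and $p'$ are products; $\hat v''$ is like $\hat v'$. Compute
$\hat v$ starting from $p$. We can then compute either $\hat v'$,
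starting from $p'$, or $-\hat v'$, starting from $\hat v$. Thus the sign
can be chosen freely for every cell value that is not computed by the
operation of its pair. This settles the inputs that are cell values. The
six other inputs $[13],[11],[23],[22],[32],[31]$ feed the six distinct
cell values $[1a],[1c],[2b],[2c],[3a],[3b]$ of step 1. Each of these six
results therefore has a summand of its own whose sign we can choose, and
we start from that summand.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Proposition~\ref{prop:identity} uses $48$ products. The three programs
use $56+58+90=204$ linear operations, of which four are halvings.
Lemma~\ref{lem:recursion} with no change of basis gives
\[
 48^k+\frac{204}{32}\,(48^k-16^k)
 =\frac{59}8n^{\log_448}-\frac{51}8n^2 .\qedhere
\]
\end{proof}

\section{Alternative bases}
\subsection{Square changes of basis (inner dimension 16)}\label{sec:square}
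\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Represent $A$ by the eight $\alpha_x$ and the eight entries of
$Y_1,Y_2$. This change of basis is invertible by~\eqref{eq:YZ}. The left
factors then cost $12$ operations for~\eqref{eq:forms} and $32$
for~\eqref{eq:factors}, that is $44$. The same holds for $B$.

For $\mat P^\intercal$, take as inputs the $16$ cell values
\[
 [b3],\ [14],\ [a3],\ [24],\ [ad],\ [2c],\ [da],\ [c2],\
 [c1],\ [41],\ [42],\ [12],\ [dd],\ [cd],\ [dc],\ [cc].
\]
Completing pairs as before, use the grids in this order:
\[
\begin{array}{ccc}
\toprule
\text{Grid}&\text{Known}&\text{Obtained}\\
\midrule
\text{I}  &N_{13},N_{14},N_{23}&\delta_{a1},\ [bd],\ \delta_{cd}\\
\text{III}&N_{14},N_{23},N_{24}&\delta_{12},\ [1c],\ \delta_{cc}\\
\text{II} &N_{12},N_{14},N_{34}&[1a],\ [ba],\ [b2]\\
\text{IV} &N_{13},N_{14},N_{34}&\delta_{db},\ [ab],\ [2b]\\
\bottomrule
\end{array}
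\]
Then (R1)--(R4) give $\delta_{3b},\delta_{3a},\delta_{dc},\delta_{dd}$,
and all pairs are complete. This takes $4\cdot7+4\cdot2+16=52$
operations. By~\eqref{eq:transpose} the transposed program takes $84$.
It needs no negation, since all inputs are cell values.

We have thus factored $\mat P$ as a $16\times16$ matrix times a residuum
of cost $84$. Every matrix is a product $AB$, so $\mat P$ is surjective
over $\mathbb Z[\frac12]$, and the square factor is invertible.
Lemma~\ref{lem:recursion} gives the leading constant
\[
 1+\frac{44+44+84}{48-16}=\frac{51}8
\]
and lower-order terms $O(n^2\log n)$.
\end{proof}

\subsection{Rectangular encodings (inner dimensions 24 and 32)}
\begin{proof}[Proof of Theorem~\ref{thm:main}, part 3]
This is read directly from Proposition~\ref{prop:identity}. Encode $A$
by the $16$ values $\lambda$ and the eight $\alpha_x$, and $B$ by the
$16$ values $\rho$ and the eight $\beta_y$. Each input residuum consists
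of the $32$ operations in~\eqref{eq:factors}. The output residuum forms
the $32$ differences $\ell_{xy}r_{xy}-\lambda\rho$, and the decoder is
the sum~\eqref{eq:main}. Lemma~\ref{lem:recursion} gives the leading
constant
\[
 1+\frac{32}{48-24}+\frac{32}{48-24}+\frac{32}{48-32}=\frac{17}3
\]
and lower-order terms $O(32^k)=O(n^{5/2})$.
\end{proof}

\section{Conclusion}
Over a ring containing $\frac12$, the $48$ products rest on three facts:
the columns of Table~\ref{tab:cells} are dual bases, its cells come in
pairs, and on each block $\eps_{xy}$ is a function of $x$ minus a
function of $y$. The constant $5+\frac23$ needs nothing more. The
constants $7+\frac38$ and $6+\frac38$ need in addition the relations of
Lemmas~\ref{lem:grid} and~\ref{lem:cycles}.

We prove no lower bound. It would be interesting to derive a program
with $201$ operations or fewer in the same way, and to find tables with
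these three properties for larger matrices.

\begin{thebibliography}{99}
\bibitem{Agarwal} A.~Agarwal.
Certified local rank and uniqueness barriers for a 48-term
matrix-multiplication decomposition. arXiv:2609.13596, 2026.

\bibitem{BS} G.~Beniamini and O.~Schwartz.
Faster matrix multiplication via sparse decomposition.
In \emph{SPAA'19}, pages 11--22, 2019.

\bibitem{BLS} A.~Bostan, G.~Lecerf and \'E.~Schost.
Tellegen's principle into practice.
In \emph{ISSAC'03}, pages 37--44, 2003.

\bibitem{DPS} J.-G.~Dumas, C.~Pernet and A.~Sedoglavic.
A non-commutative algorithm for multiplying $4\times4$ matrices using 48
non-complex multiplications. arXiv:2506.13242, 2025.

\bibitem{DPSST} J.-G.~Dumas, C.~Pernet, A.~Sedoglavic, J.~Stapleton and
P.~Tichavsk\'y. Fast matrix multiplication via recursive \FMM{}
algorithms into practice. arXiv:2609.12027, 2026.

\bibitem{KS} E.~Karstadt and O.~Schwartz.
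Matrix multiplication, a little faster.
In \emph{SPAA'17}, pages 101--110, 2017.

\bibitem{AlphaEvolve} A.~Novikov et al.
AlphaEvolve: A coding agent for scientific and algorithmic discovery.
arXiv:2506.13131, 2025.

\bibitem{Pan} V.~Y.~Pan.
Matrix multiplication, trilinear decompositions, APA algorithms, and
summation. arXiv:1412.1145, 2014. (A survey; the technique dates from
1972.)

\bibitem{Sidebottom} G.~Sidebottom.
201 operations for rank-48 $4\times4$ matrix multiplication over rings
containing $1/2$. Preprint, 2026, as reported by its author in
arXiv:2611.38484.

\bibitem{Strassen} V.~Strassen.
Gaussian elimination is not optimal.
\emph{Numerische Mathematik}, 13(4):354--356, 1969.

\bibitem{Winograd} S.~Winograd.
A new algorithm for inner product.
\emph{IEEE Transactions on Computers}, C-17(7):693--694, 1968.
\end{thebibliography}

\end{document}
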